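\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,natbib,amsmath,amsthm,amssymb}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Similarity function}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Rad}{\mathfrak{R}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Margin Preservation for Learning via Asymmetric\\ $(\epsilon,\gamma,\tau)$-Good Similarity Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The theory of $(\epsilon,\gamma,\tau)$-good similarity functions does not require a similarity to be symmetric, and its robustness bounds constrain only the first argument. We determine what this freedom is worth when a similarity has to replace a kernel. A kernel of margin $\gamma$ is known to be a good similarity of margin about $\gamma^2$, which is tight if the kernel itself is used. We show that, for every kernel and every marginal distribution, one asymmetric similarity has margin $\Omega_\epsilon(\gamma)$ and $\tau=\Omega(\epsilon)$ on all the labelings for which the kernel has margin $\gamma$, at the cost of an additional hinge loss $\epsilon$. This order is optimal. Moreover, the square is unavoidable for symmetric similarities, even indefinite ones designed for the marginal, and for arbitrary similarities chosen without knowing the marginal.
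\end{abstract}

\section{Introduction}

A similarity function $K(x,x')$ compares a point $x$ to be classified with a landmark $x'$. In the framework of \citet{BBS08}, these two roles need not be interchangeable. This is especially visible in the analysis of \citet{N14}, whose generalization bound depends on the ratio $l/\gamma$, where $\gamma$ is the margin and $l$ is the Lipschitz constant of $K$ \emph{in its first argument only}. However, their Mahalanobis and Gaussian examples are symmetric, as is their bilinear example when its matrix is. It is therefore natural to ask whether treating the two arguments differently can improve the margin, or the ratio $l/\gamma$, beyond the reach of every symmetric similarity.

In this paper, we answer this question with kernels as the benchmark. Given a kernel, we look for a single similarity that is good for all the labelings on which the kernel has margin $\gamma$. For a fixed small additional hinge loss, the best margin that can be guaranteed has the following order.
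\begin{center}
\begin{tabular}{l|cc}
 & symmetric similarity & arbitrary similarity\\ \hline
marginal unknown & $\gamma^2$ & $\gamma^2$\\
marginal known & $\gamma^2$ & $\gamma$
\end{tabular}
\end{center}
That $\gamma^2$ can be achieved is due to \citet{S07}. We prove that $\gamma$ can be achieved in the last cell (Theorem~\ref{th:main}) and that no cell can be improved (Theorem~\ref{th:lower}). The same gap holds for $l/\gamma$ up to a logarithmic factor, already for the Gaussian kernel on the line and a marginal with a density.

\section{Notations and Related Work}

Let $\X$ be a Borel subset of the unit ball of $\R^d$. A learning problem $(\mu,y)$ consists of a probability measure $\mu$ on $\X$, the marginal, and a labeling $y:\X\to\{-1,1\}$. All functions are Borel. A similarity is any $K:\X\times\X\to[-1,1]$. A kernel is a similarity $\kappa(x,x')=\ip{\phi(x)}{\phi(x')}$, where $\phi$ takes values in the unit ball of a separable Hilbert space. Unless stated otherwise, $\phi$ is $L$-Lipschitz with $L\ge1$. We write $[t]_+=\max(t,0)$, $\clip(t)$ for the point of $[-1,1]$ nearest to $t$, and $\|\cdot\|$ for the Euclidean or Hilbert norm. The letters $c,C$ denote positive absolute constants that may change from line to line.

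\begin{definition}[\citealp{BBS08}]\label{def:good}
$K$ is $(\epsilon,\gamma,\tau)$-good for $(\mu,y)$ if there is $r:\X\to[0,1]$ with $\E r\ge\tau>0$ such that
\[
\E_x\big[1-y(x)g(x)/\gamma\big]_+\le\epsilon,\qquad\text{where}\quad g(x)=\frac{\E_{x'}[r(x')y(x')K(x,x')]}{\E r}.
\]
\end{definition}

Here $r(x')$ is the probability that $x'$ is a ``reasonable point''. Each landmark supplies only one feature, and must vote with the sign of its own label.

\begin{definition}
$\kappa$ is an $(\epsilon_0,\gamma)$-good kernel for $(\mu,y)$ if $\E[1-y(x)\ip{\beta}{\phi(x)}/\gamma]_+\le\epsilon_0$ for some $\|\beta\|\le1$.
\end{definition}

The known passage from the second notion to the first, which answered a question of \citet{BB06}, is the following. See also \citet{BBS08}.

\begin{theorem}[\citealp{S07}]\label{th:srebro}
If $\kappa$ is an $(\epsilon_0,\gamma)$-good kernel for $(\mu,y)$ and $0<\epsilon<1-\epsilon_0$, then $\kappa$ is $(\epsilon_0+\epsilon,\gamma',\tau)$-good for some $\gamma'\ge2\epsilon\gamma^2$ and $\tau>0$.
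\end{theorem}

Srebro also showed that the square is necessary when $\kappa$ itself is the similarity. Two other results are close to ours. \citet{BBS08} had the idea of storing functions in landmarks when the marginal is known. For a finite class $\mathcal F$ of labelings and a sufficiently unconcentrated marginal, they obtain margin $1$, but with $\tau$ of order $1/|\mathcal F|$. \citet{LS09} used Grothendieck's inequality to show that a kernel margin $\gamma$ yields an $L_1$ margin $\Omega(\gamma)$ over a dictionary of bounded functions. That dictionary can be arbitrarily large and its coefficients have free signs. In our setting $\tau$ must not depend on $\gamma$, the marginal may offer only $1/\gamma^2$ distinct landmarks, and the signs are chosen by the labeling after $K$ is fixed.

Given landmarks $x'_1,\dots,x'_{d_u}$ and $d_l$ labeled examples, a classifier is learned by solving
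\begin{equation}\label{eq:lp}
\min_\alpha\ \frac1{d_l}\sum_{i=1}^{d_l}\Big[1-y(x_i)\sum_{j=1}^{d_u}\alpha_jK(x_i,x'_j)\Big]_+\quad\text{s.t.}\quad\|\alpha\|_1\le1/\gamma.
\end{equation}
\citet{N14} analyze this problem through algorithmic robustness \citep{XM12}. Suppose that $\X\times\{-1,1\}$ is split into $M$ cells, each with a single label and diameter at most $\rho$, on which every $K(\cdot,x')$ is $l$-Lipschitz. They show that, with probability $1-\delta$, the true and empirical hinge losses satisfy
\begin{equation}\label{eq:robust}
|\mathcal R-\hat{\mathcal R}|\le\frac{l\rho}{\gamma}+\Big(1+\frac1\gamma\Big)\sqrt{\frac{2M\ln2+2\ln(1/\delta)}{d_l}}.
\end{equation}

\section{Margin Guarantees}

In this section, we show that the square in Theorem~\ref{th:srebro} can be removed.

\begin{theorem}\label{th:main}
Let $\kappa$ be a kernel, $\mu$ a marginal, $\epsilon\in(0,1/2]$ and $\gamma\in(0,1]$. There are a similarity $K$ and a set $H$ of at most $C\epsilon^{-7}\gamma^{-2}$ atoms of $\mu$ with the following properties.
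\begin{enumerate}
\item[(i)] For every labeling $y$ and every $\epsilon_0\ge0$, if $\kappa$ is an $(\epsilon_0,\gamma)$-good kernel for $(\mu,y)$, then $K$ is $(\epsilon_0+\epsilon,\ c\epsilon^9\gamma,\ c\epsilon)$-good for $(\mu,y)$.
\item[(ii)] Every $K(\cdot,x')$ is $l$-Lipschitz on $\X\setminus H$, with $l\le CL\sqrt{d\ln\big(2dL/(\epsilon\gamma)\big)}$.
\end{enumerate}
\end{theorem}

The proof treats heavy atoms (Lemmas~\ref{lem:vec} and~\ref{lem:atoms}) and the rest of the marginal (Lemmas~\ref{lem:feat} and~\ref{lem:light}) separately. Both parts use a uniform small-ball estimate in the manner of \citet{M15}. We rely on symmetrization and on the contraction principle \citep{LT91}. We also use the bound $C\sqrt{DN}$ on the Rademacher average $\E\sup_S\sum_j\sigma_j\mathbf 1_S(z_j)$ of a class of VC dimension $D\ge1$ over $N$ points \citep{VW96}.

We begin with a bounded random vector that is spread out in every direction of a given subspace. It is built from the $\cos^2$ density, the classical minimizer of Fisher information on an interval \citep{B81}.

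\begin{lemma}\label{lem:vec}
For every subspace $V\ne\{0\}$ of $\R^N$, there is a random vector $\xi\in V\cap[-1,1]^N$ such that, for every unit $v\in V$, the variable $\ip{\xi}{v}$ has a density bounded by $\pi/2$.
\end{lemma}

\begin{proof}
Let $h(s)=\cos^2(\pi s/2)$ on $[-1,1]$ and $h=0$ elsewhere. Give $\xi$ the density $f\propto\prod_ih(\xi_i)$ on $V$.

We first check that $\E[1/h(\xi_i)]\le2$. This is clear if the $i$th coordinate vanishes on $V$. Otherwise $\xi_i$ has density proportional to $h\psi$, where $\psi(s)$ is the integral of $\prod_{k\ne i}h(\xi_k)$ over the slice $\{\xi_i=s\}$ of $V$. The function $\psi$ is even, and log-concave by Pr\'ekopa's theorem. Thus $h$ and $\psi$ are both nonincreasing in $|s|$. Since $h$ has average $1/2$ on $[-1,1]$, Chebyshev's integral inequality gives $\int_{-1}^1h\psi\ge\frac12\int_{-1}^1\psi$, as required.

The density $f$ has compact support and a Lipschitz gradient, so $\int\partial_v^2f=0$. As $(\ln h)''=-\pi^2/(2h)$, it follows that
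\[
\E(\partial_v\ln f)^2=-\E\,\partial_v^2\ln f=\frac{\pi^2}2\sum_iv_i^2\,\E\frac1{h(\xi_i)}\le\pi^2.
\]
On each line of direction $v$, the maximum of $f$ is at most half of its total variation. Hence the density of $\ip\xi v$ is at most $\frac12\int|\partial_vf|\le\pi/2$.
\end{proof}

The next lemma gives margin $\Omega_\epsilon(N^{-1/2})$ on all labelings of $N$ equally likely points, where symmetric similarities cannot exceed order $1/N$. Roughly speaking, the identity would do this if it could be multiplied by $\sqrt N$. We cancel this large diagonal with a matrix of low rank, and a skew-symmetric term compensates for the directions spoiled by the cancellation.

\begin{lemma}\label{lem:atoms}
Let $\epsilon\in(0,1/2]$, $A=C\epsilon^{-9/2}$, and let $N=q^2$ with $q$ a power of $2$. There is $K\in[-1,1]^{N\times N}$ such that, for every $I\subseteq\{1,\dots,N\}$ and $y\in\{-1,1\}^I$, some $\alpha\in[0,A/q]^I$ satisfies
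\[
\sum_{i\in I}\Big[1-y_i\sum_{j\in I}\alpha_jy_jK_{ij}\Big]_+\le\epsilon N.
\]
\end{lemma}

\begin{proof}
Let $\nu_0=c_0\epsilon^2$, with $c_0\le1$ a small absolute constant. Put $b=\epsilon^{3/2}/64$ and $A=36/(b\nu_0\epsilon)$. If $q<1/\nu_0$, the identity matrix and $\alpha_j=1$ suffice. Otherwise, let $t=\lfloor\nu_0q\rfloor\ge1$.

\emph{A projection with small entries.} Identify the indices with the plane $\mathbb F_q^2$, and choose $t$ directions. For each of them, consider the functions of sum zero that are constant on the lines of that direction. These $t$ spaces are orthogonal, since nonparallel lines meet exactly once. The projection $\Pi$ on their sum $V$ has entries
\[
\Pi_{ij}=\frac1q\,\#\{\text{lines of a chosen direction containing $i$ and $j$}\}-\frac t{q^2}.
\]
Thus $|\Pi_{ij}|\le1/q$ for $i\ne j$, while $\Pi_{ii}=\nu:=t(q-1)/q^2\in[\nu_0/4,\nu_0]$ and $\dim V=\nu N$.

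\emph{A small-ball estimate.} Draw $\xi_1,\dots,\xi_N$ independently as in Lemma~\ref{lem:vec}. For $v,z\in V$ with $\|v\|=1$, the event $|\ip{\xi_j}v-z_j|<\epsilon/16$ has probability at most $\epsilon/4$. It says that the point $(\xi_j,\Pi e_j)$ lies in a slab of $V\times V$, and slabs have VC dimension $O(\nu N)$. By symmetrization, the expected maximum over $(v,z)$ of the number of such events is at most $\epsilon N/4+C\sqrt\nu N$. This is at most $\epsilon N/2$ if $c_0$ is small enough. We can therefore fix the $\xi_j$ so that
\begin{equation}\label{eq:slab}
\#\big\{j:\ |\ip{\xi_j}v-z_j|<\epsilon\|v\|/16\big\}\le\epsilon N/2\qquad\text{for all }v,z\in V.
\end{equation}
Let $\Xi$ be the matrix with rows $\xi_j$, and define
\[
B=bq(\nu\,\mathrm{Id}-\Pi)+\Xi-\Xi^T,\qquad K=B^T/3.
\]
The entries of $K$ lie in $[-1,1]$.

\emph{The main inequality.} Let $p\in[-1,1]^N$ with $s=\|p\|_1\ge\epsilon N$, and let $F=\sum_j[p_j(Bp)_j]_+$. The vectors $v=\Pi p$ and $z=bqv+\Xi^Tp$ belong to $V$, and
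\begin{equation}\label{eq:quad}
(Bp)_j=bq\nu p_j+\ip{\xi_j}v-z_j,\qquad p^TBp=bq\big(\nu\|p\|^2-\|v\|^2\big)\le F.
\end{equation}
We have
\begin{align}
2bq\|v\|^2\le\frac{\epsilon s\|v\|}{32}&\le\sum_j|p_j|\,|\ip{\xi_j}v-z_j|\label{eq:a}\\
&\le\sum_j|p_j(Bp)_j|+bq\nu\|p\|^2=2F+bq\|v\|^2.\label{eq:b}
\end{align}
The first inequality in \eqref{eq:a} holds because $q\|v\|\le\sqrt{Ns}\le s/\sqrt\epsilon$. The second follows from \eqref{eq:slab}, since the exceptional indices carry at most $\epsilon N/2\le s/2$ of $\|p\|_1$. Line \eqref{eq:b} uses \eqref{eq:quad} and $\sum_j|p_j(Bp)_j|=2F-p^TBp$. Hence $bq\|v\|^2\le2F$, and \eqref{eq:quad} gives $bq\nu\|p\|^2\le3F$. As $\|p\|^2\ge s^2/N\ge\epsilon s$, we obtain
\begin{equation}\label{eq:F}
F\ge b\nu_0\epsilon qs/12=3qs/A.
\end{equation}

\emph{Duality.} For $u\in[0,1]^I$, put $p_j=u_jy_j$ on $I$ and $p_j=0$ elsewhere. Since $[1-x]_+=\max_{u\in[0,1]}u(1-x)$, the minimax theorem shows that the least loss over $\alpha\in[0,A/q]^I$ equals
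\[
\max_u\Big(\|p\|_1-\frac A{3q}\sum_{j\in I}[y_j(Bp)_j]_+\Big)\le\max_u\Big(\|p\|_1-\frac{AF}{3q}\Big).
\]
The last expression is at most $\epsilon N$ when $\|p\|_1<\epsilon N$, and at most $0$ otherwise, by \eqref{eq:F}.
\end{proof}

For light landmarks we use random features, an idea familiar from \citet{RR07}. They must be bounded, and also anti-concentrated, because the labeling will make a constant fraction of them unusable. Truncating a Gaussian vector is a standard step in proofs of Grothendieck's inequality, but here the truncation error has to be relatively small in \emph{every} direction. We achieve this by choosing the covariance as a fixed point.

\begin{lemma}\label{lem:feat}
Let $\phi_1,\dots,\phi_m$ have norm at most $1$, let $\eta\in(0,1/2]$, and put $\lambda=\sqrt{2\ln(4m^2/\eta)}$. There is a random vector $k\in[-1,1]^m$ that always satisfies $|k_i-k_j|\le\lambda\|\phi_i-\phi_j\|$, and such that, with $a=c\eta^{3/2}\le1$,
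\[
\Pr\Big(|\ip pk|\ge a\Big\|\sum_ip_i\phi_i\Big\|\Big)\ge1-\eta\qquad\text{for every }p\in\R^m.
\]
\end{lemma}

\begin{proof}
Choose $1\le T\le C\eta^{-1/2}$ such that $\delta:=\sqrt{6\Pr(|\mathcal N(0,1)|>T)}\le\eta^3/128$. Let $t(z)=z-T\clip(z/T)$, applied coordinatewise to vectors. Let $\mathcal C$ be the set of covariance matrices of centered Gaussian vectors $U$ with
\[
\E U_i^2\le1,\qquad \E(U_i-U_j)^2\le\|\phi_i-\phi_j\|^2\qquad\text{for all }i,j.
\]
This set is compact and convex, and contains the Gram matrix $\Gamma$ of the $\phi_i$. We have $|t(z)-t(z')|\le|z-z'|\,\mathbf 1\{\max(|z|,|z'|)>T\}$. By the Cauchy--Schwarz inequality and the Gaussian fourth moment,
\[
\E\,t(U_i)^2\le\delta,\qquad\E\big(t(U_i)-t(U_j)\big)^2\le\delta\|\phi_i-\phi_j\|^2.
\]
Hence the continuous map $\Sigma\mapsto\frac12\Gamma+\frac1{2\delta}\E[t(U)t(U)^T]$, where $U\sim\mathcal N(0,\Sigma)$, sends $\mathcal C$ into itself. Take for $\Sigma$ a fixed point given by Brouwer's theorem. For $s^2=p^T\Sigma p$, we then have
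\[
s^2\ge\tfrac12\Big\|\sum_ip_i\phi_i\Big\|^2,\qquad \E\ip p{t(U)}^2\le2\delta s^2.
\]
We may assume $s>0$. The event $|\ip pU|<\eta s/2$ has probability at most $\eta/2$. The event $|\ip p{t(U)}|>\eta s/4$ has probability at most $32\delta/\eta^2\le\eta/4$. By a union bound, the event $\mathcal B$ that $|U_i-U_j|>\lambda\|\phi_i-\phi_j\|$ for some $i,j$ has probability at most $\eta/4$. Set $k=0$ on $\mathcal B$ and $k=\clip(U/T)$ elsewhere. Outside the three events, $|\ip pk|\ge\eta s/(4T)$, which proves the lemma.
\end{proof}

We write $f_\beta=\ip\beta\phi/\gamma$ and $\bar f_\beta=\clip(f_\beta)$. We will use twice the standard fact that a set of mass at least $t$, whose points each have mass at most $t$, contains a subset of mass in $[t,2t]$.

\begin{lemma}\label{lem:light}
Let $\epsilon,\gamma$ be as in Theorem~\ref{th:main}, let $a$ be given by Lemma~\ref{lem:feat} for $\eta=\epsilon/4$, and put $\theta=(a\epsilon^2\gamma)^2/3200$. Let $D\subseteq\X$ contain no point of mass greater than $\theta$. There is $K:\X\times D\to[-1,1]$, $l$-Lipschitz in its first argument with $l$ as in Theorem~\ref{th:main}, with the following property. Whenever $y$ and $\|\beta\|\le1$ satisfy $\int_Dy\bar f_\beta\,d\mu>\epsilon$, there is $w:D\to[0,8/(a\epsilon\gamma)]$ such that
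\[
\E_x\Big|f_\beta(x)-\int_Dw(x')y(x')K(x,x')\,d\mu(x')\Big|\le\epsilon.
\]
\end{lemma}

\begin{proof}
For $p:\X\to[-1,1]$, let $v(p)=\|\E[p\phi]\|$, and let $\mathcal P=\{p:v(p)\ge\epsilon\gamma\}$. If $\mathcal P$ is empty, then $\E|f_\beta|\le\epsilon$ and $K=0$ suffices, so we assume that it is not.

\emph{A random Lipschitz function.} Take a $\varrho$-net $x_1,\dots,x_m$ of $\X$ with $m\le(3/\varrho)^d$. Apply Lemma~\ref{lem:feat} to the $\phi(x_i)$ and set $l=\lambda L$. Extend the resulting vector to the $l$-Lipschitz function $x\mapsto\clip(\min_i\{k_i+l\|x-x_i\|\})$. Multiply it by an independent random sign, and call the result $k$. Replacing each point by its nearest net point shows that, for each $p$, with probability at least $1-\eta$,
\[
|\E_x[pk]|\ge a(v(p)-L\varrho)-l\varrho\ge av(p)-2l\varrho.
\]
Let $R=2dL/(\epsilon\gamma)\ge4$ and $\varrho=R^{-C_1}$. Then $l\le CL\sqrt{C_1d\ln R}\le C\sqrt{C_1}R^2$, while $a\epsilon\gamma\ge cR^{-3}$. A large absolute constant $C_1$ thus ensures $l\varrho\le a\epsilon\gamma/4$, so that
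\begin{equation}\label{eq:ball}
\Pr\big(|\E_x[pk]|\ge av(p)/2\big)\ge1-\epsilon/4\qquad\text{for every }p\in\mathcal P.
\end{equation}

\emph{A uniform estimate.} We may assume $\mu(D)>0$. Split $D$ into sets $D_1,\dots,D_n$ of masses $0<\mu_j\le2\theta$. Draw independent copies $k_1,\dots,k_n$ of $k$, and let $K(x,x')=k_j(x)$ for $x'\in D_j$. For $p\in\mathcal P$ and $\|\beta\|\le1$, define
\[
u_j(p)=\E_x[pk_j],\qquad s_j(p)=\clip\Big(\frac{2u_j(p)}{av(p)}\Big),\qquad t_j(\beta)=\frac1{\mu_j}\int_{D_j}\bar f_\beta\,d\mu,
\]
\[
\Psi=\sup_{p,\beta}\sum_j\mu_j\big(1-|s_j(p)|-t_j(\beta)s_j(p)\big).
\]
For a family $z=(z_j)$ indexed by $(p,\beta)$, write $\Rad(z)=\E\sup\sum_j\sigma_j\mu_jz_j$, where the $\sigma_j$ are independent random signs and the expectation includes the $k_j$. Let $\zeta=\sqrt{2\theta}/(a\epsilon\gamma)=\epsilon/40$, and let $X_j$ be drawn from $\mu$ conditioned on $D_j$. Then
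\begin{align}
\Rad(s)&\le\frac2{a\epsilon\gamma}\,\E\,\E_x\Big|\sum_j\sigma_j\mu_jk_j(x)\Big|\le2\zeta,\label{eq:r1}\\
\Rad(t)&\le\frac1\gamma\,\E\Big\|\sum_j\sigma_j\mu_j\phi(X_j)\Big\|\le\zeta,\label{eq:r2}\\
\Rad(ts)&\le2\Rad(t)+2\Rad(s)\le6\zeta.\label{eq:r3}
\end{align}
Lines \eqref{eq:r1} and \eqref{eq:r2} use contraction and $\sum_j\mu_j^2\le2\theta$, preceded by Jensen's inequality in \eqref{eq:r2}. Line \eqref{eq:r3} is contraction applied to $ts=(t+s)^2/4-(t-s)^2/4$.

By \eqref{eq:ball}, symmetrization and contraction, $\E\sup_p\sum_j\mu_j(1-|s_j|)\le\epsilon/4+2\Rad(s)$. Since $s_j$ is odd in $k_j$, whose law is symmetric, $\E\sup\sum_j-\mu_jt_js_j=\Rad(ts)$. Therefore $\E\Psi\le\epsilon/4+10\zeta=\epsilon/2$. We fix $k_1,\dots,k_n$ with $\Psi\le\epsilon/2$.

\emph{Duality.} Let $y,\beta$ be as in the statement. View $u(p)$ and $s(p)$ as functions on $D$, constant on each $D_j$. Pointwise,
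\[
\bar f_\beta\,(y+s)\le|y+s|=2[ys]_++1-|s|.
\]
Integrating gives $2\int_D[ys]_+\,d\mu\ge\epsilon-\Psi\ge\epsilon/2$. Hence $\int_D[y\,u(p)]_+\,d\mu\ge a\epsilon v(p)/8$ for every $p\in\mathcal P$.

As $w$ ranges over the functions with values in $[0,W]$, where $W=8/(a\epsilon\gamma)$, the coefficients $\int_{D_j}wy\,d\mu$ range over a compact box. By the minimax theorem, the least approximation error equals
\[
\sup_{p:\X\to[-1,1]}\Big(\E[pf_\beta]-W\int_D[y\,u(p)]_+\,d\mu\Big).
\]
Since $\E[pf_\beta]\le v(p)/\gamma$, the expression in parentheses is at most $0$ for $p\in\mathcal P$, and at most $\epsilon$ otherwise.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
It suffices to obtain loss $\epsilon_0+11\epsilon$ and then to rescale $\epsilon$.

Suppose first that the points of mass at most $\epsilon/2$ have total mass less than $\epsilon/2$. Let $H$ consist of the other points, so that $1\le|H|\le2/\epsilon$. Take $K(x,x')=\mathbf 1\{x=x'\in H\}$, with $r(x)=\epsilon/(2\mu(\{x\}))$ on $H$ and $r=0$ elsewhere. Then $\E r\ge\epsilon/2$, $g=y/|H|$ on $H$, and $g=0$ elsewhere. The loss at any margin up to $\epsilon/2$ is at most $\epsilon/2$, and the theorem holds.

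Otherwise, fix a set $Z$ with $\epsilon/2\le\mu(Z)\le\epsilon$. With $\theta$ as in Lemma~\ref{lem:light}, let $H$ be the set of atoms outside $Z$ of mass greater than $\theta$, and let $D=\X\setminus(H\cup Z)$. Note that $|H|\le1/\theta\le C\epsilon^{-7}\gamma^{-2}$.

\emph{The similarity.} Sort $H$ by decreasing mass and cut it into consecutive blocks $H_0,\dots,H_J$ of sizes $1,4,16,\dots$, the last possibly incomplete. If $H$ is nonempty, then $4^J\le3|H|\le3/\theta$. Let $I_m$ consist of the atoms of $H_m$ of mass at least $\epsilon\sqrt\theta\,2^{-m}$. The other atoms of $H$ have total mass at most $\epsilon\sqrt\theta\sum_{m\le J}2^m\le4\epsilon$. Define $K$ on $I_m\times I_m$ by Lemma~\ref{lem:atoms} with $N=4^m$, on $\X\times D$ by Lemma~\ref{lem:light}, and as $0$ elsewhere. Property (ii) follows. Choose $W=C\epsilon^{-9}/\gamma$ at least as large as both $A/(\epsilon\sqrt\theta)$ and $8/(a\epsilon\gamma)$.

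\emph{The weights.} Let $\beta$ witness the goodness of $\kappa$ for $(\mu,y)$. We find $w:\X\setminus Z\to[0,W]$ such that $G(x)=\int w(x')y(x')K(x,x')\,d\mu(x')$ satisfies
\begin{equation}\label{eq:goal}
\E[1-yG]_+\le\epsilon_0+11\epsilon.
\end{equation}
If $\int_Dy\bar f_\beta\,d\mu>\epsilon$, take the weights of Lemma~\ref{lem:light} on $D$ and $w=0$ on $H$. The loss is then at most $\epsilon_0+\epsilon$.

Otherwise, the inequality $[1-yf_\beta]_+\ge1-y\bar f_\beta$ gives $\mu(D)\le\epsilon_0+\epsilon$. On each $I_m$, take $w(x_j)=\alpha_j/\mu(\{x_j\})\le A/(\epsilon\sqrt\theta)$ with $\alpha$ from Lemma~\ref{lem:atoms}, and put $w=0$ elsewhere. The loss contributed by $I_m$ is at most $\epsilon4^m\max_{x\in H_m}\mu(\{x\})$. This is at most $\epsilon$ for $m=0$, and at most $4\epsilon\mu(H_{m-1})$ for $m\ge1$, so the total is at most $5\epsilon$. On the rest of $\X$ we have $G=0$, and this set has mass at most $\mu(D)+\mu(Z)+4\epsilon$. This proves \eqref{eq:goal}.

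\emph{Normalization.} Extend $w$ to $Z$ by the constant that makes $\E w=W$. This constant lies in $[0,2W/\epsilon]$, and $G$ is unchanged because $K(\cdot,x')=0$ for $x'\in Z$. The function $r=\epsilon w/(2W)$ has values in $[0,1]$ and mean $\epsilon/2$, and it gives $g=G/W$. By \eqref{eq:goal}, $K$ is $(\epsilon_0+11\epsilon,1/W,\epsilon/2)$-good.
\end{proof}

Part (i) holds for every Borel feature map. Indeed, to obtain \eqref{eq:ball} without a net, apply Lemma~\ref{lem:feat} to the values of a simple function $\tilde\phi$ with $\|\tilde\phi\|\le1$ and $\E\|\phi-\tilde\phi\|\le\epsilon\gamma/2$. There is also an elementary converse. If $K$ is $(\epsilon,\gamma,\tau)$-good, then the feature map $x\mapsto K(x,\cdot)\in L_2(\mu)$ defines an $(\epsilon,\gamma\sqrt\tau)$-good kernel, as witnessed by $\beta=\sqrt\tau\,ry/\E r$. Thus, for any marginal and any family of labelings, kernels and similarities with $\tau$ bounded below achieve the same margins, up to factors that do not depend on the margin and an arbitrarily small additional loss.

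We now return to the robustness bound. Giving each point of $H$ its own cell in \eqref{eq:robust} yields the following.

\begin{corollary}
Let $K,H,l$ be as in Theorem~\ref{th:main}, let $\gamma'=c\epsilon^9\gamma$, and let $\X$ be split into $M$ sets of diameter at most $\rho$. With probability $1-\delta$, the solution of Problem~\eqref{eq:lp} with margin $\gamma'$ satisfies
\[
|\mathcal R-\hat{\mathcal R}|\le\frac{l\rho}{\gamma'}+\Big(1+\frac1{\gamma'}\Big)\sqrt{\frac{4(M+|H|)\ln2+2\ln(1/\delta)}{d_l}}.
\]
\end{corollary}

For fixed $\epsilon$, the first term is of order $L\rho\sqrt{d\ln(2dL/\gamma)}/\gamma$, whereas Theorem~\ref{th:srebro} leads to $L\rho/\gamma^2$.

\section{Optimality for the Gaussian Similarity}

In this section, we show that Theorem~\ref{th:main} needs both asymmetry and knowledge of the marginal. One kernel suffices for this purpose, namely the exponential similarity $K^3_{\mathbf A}$ of \citet{N14} in dimension one. Let $N\le m$ with $N$ even, and let $\X=[-1,1]$ and $\Delta=1/m$. For $1\le i\le m$, let $x_i=(i-1)\Delta$, and let $J_i$ be the interval of radius $\Delta/(6N)$ around $x_i$.

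\begin{example}
Let $\kappa(x,x')=\exp(-2(x-x')^2/\Delta^2)$ and $\gamma=1/(3\sqrt N)$. The feature map of $\kappa$ is $L$-Lipschitz with $L=2/\Delta$. Moreover, $\kappa$ is a $(0,\gamma)$-good kernel whenever $\mu$ is supported on $N$ of the intervals $J_i$ and $y$ is constant on each of them.
\end{example}

\begin{proof}
The Lipschitz bound follows from $\|\phi(x)-\phi(x')\|^2=2-2\kappa(x,x')\le4(x-x')^2/\Delta^2$. The Gram matrix $\Gamma$ of any $N$ grid points has off-diagonal row sums at most $2\sum_{k\ge1}e^{-2k^2}<1/2$, so $y^T\Gamma^{-1}y\le2N$. Hence some $\|\beta\|\le1$ has $y(x_i)\ip\beta{\phi(x_i)}=1/\sqrt{2N}$ at these points. On the intervals, the margin is at least $1/\sqrt{2N}-1/(3N)\ge\gamma$.
\end{proof}

Let $\mu_N$ be uniform on $\{x_1,\dots,x_N\}$, and let $\tilde\mu_N$ be uniform on $J_1\cup\dots\cup J_N$. We denote by $\gamma_\epsilon(K;\mu,y)$ the supremum of the $\gamma'$ for which $K$ is $(\epsilon,\gamma',\tau)$-good for some $\tau>0$, and set it to $0$ if there is none. All labelings below are constant on each $J_i$, so $\kappa$ has margin $\gamma$ on every problem considered.

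\begin{theorem}\label{th:lower}
Let $0\le\epsilon\le1/4$ and let $K$ be any similarity.
\begin{enumerate}
\item[(a)] Some labeling satisfies $\gamma_\epsilon(K;\mu_N,y)\le C\gamma$.
\item[(b)] If $K$ is symmetric, some labeling satisfies $\gamma_\epsilon(K;\mu_N,y)\le\frac1{(1-\epsilon)N}\le12\gamma^2$.
\item[(c)] If $K$ is symmetric and $l$-Lipschitz in its first argument, with $l>0$, some labeling satisfies $\gamma_\epsilon(K;\mu,y)\le216\,l\gamma^2/L$ for both $\mu=\mu_N$ and $\mu=\tilde\mu_N$.
\item[(d)] If $m$ is large enough in terms of $N$ alone, there are a uniform marginal $\mu$ on $N$ grid points and a labeling with $\gamma_\epsilon(K;\mu,y)\le48\gamma^2$.
\end{enumerate}
\end{theorem}

\begin{proof}
Suppose that $K$ is $(\epsilon,\gamma',\tau)$-good for $(\mu,y)$. For every $u:\X\to[0,1]$ we have $\E[u(1-yg/\gamma')]\le\epsilon$. Since $g$ is an average of the functions $y(x')K(\cdot,x')$, it follows that
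\begin{equation}\label{eq:dual}
(\E u-\epsilon)\,\gamma'\le\sup_{x'\in\operatorname{supp}\mu}y(x')\,\E_x[u(x)y(x)K(x,x')].
\end{equation}
Let $S_{ij}=K(x_i,x_j)$ for $i,j\le N$, and write $y_i$ for the label of $J_i$.

(a) By the theorem of \citet{S85}, every $N\times N$ matrix $S$ with entries in $[-1,1]$ admits signs $y$ with $\|S^Ty\|_\infty\le C\sqrt N$. Apply \eqref{eq:dual} with $u=1$.

(b) We use the argument of Bang's lemma \citep{B51}. Let $y$ minimize $y^TSy$ over $\{-1,1\}^N$. Flipping $y_j$ cannot decrease this value, so $y_j(Sy)_j\le S_{jj}\le1$ for every $j$. Apply \eqref{eq:dual} with $u=1$.

(c) Let $p$ minimize $p^TSp-2l\Delta\|p\|^2$ over $[-1,1]^N$. This form is strictly concave along $e_i-e_{i+1}$, because $S_{ii}+S_{i+1,i+1}-2S_{i,i+1}\le2l\Delta$. Hence no two consecutive coordinates of $p$ are interior, and $\|p\|_1\ge N/2$. Let $y_j$ be the sign of $p_j$, chosen arbitrarily if $p_j=0$. First-order optimality gives $y_j(Sp)_j\le2l\Delta$ for every $j$. By symmetry, $K$ is Lipschitz in both arguments, so it differs from $S_{ij}$ by at most $l\Delta/(3N)$ on $J_i\times J_j$. Taking $u=|p_i|$ on $J_i$ in \eqref{eq:dual}, we get $\gamma'/4\le3l\Delta/N$ for both marginals. This is the stated bound.

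(d) Color each pair $i<j$ by $(\lfloor NK(x_i,x_j)\rfloor,\lfloor NK(x_j,x_i)\rfloor)$. By Ramsey's theorem, if $m$ is large enough, there are $N$ grid points all of whose pairs have the same color. Let $\mu$ be uniform on them and label them alternately from left to right. Fix one of these points $x'$. The values $K(x,x')$ with $x<x'$ are within $1/N$ of a common number in $[-1,1]$, and so are those with $x>x'$. Each of the two alternating sums of constants has absolute value at most $1$. So do the total rounding error and the diagonal term. Thus $|\sum_xy(x)K(x,x')|\le4$, and \eqref{eq:dual} with $u=1$ gives $\gamma'\le4/((1-\epsilon)N)\le48\gamma^2$.
\end{proof}

The first bound in (b) is exact, since $K(x,x')=\mathbf 1\{x=x'\}$ attains it with $r=1$. Part (c) shows that the separation is not an artifact of atoms. Take $m=N$, $\epsilon=1/4$ and the marginal $\tilde\mu_N$, which has a density. Every symmetric similarity that is good with margin $\gamma'$ for all labelings of the intervals has $l/\gamma'\ge L/(216\gamma^2)$. In contrast, Theorem~\ref{th:main} applies with $H=\emptyset$ and gives a similarity that is Lipschitz in its first argument on all of $\X$, with
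\[
l/\gamma'\le CL\sqrt{\ln(1/\gamma)}\,/\,\gamma.
\]

\section{Conclusion}

We have determined when a good similarity can keep the margin of a kernel. It can always do so if it may be asymmetric and adapted to the marginal, and in the worst case the margin is squared as soon as either freedom is withdrawn. Requiring the Lipschitz property in the first argument only, as \citet{N14} do, therefore allows a nearly quadratic improvement of the robustness term. Our construction is an existence proof, and we have not optimized the factor $\epsilon^9$. Finding the right dependence on $\epsilon$, and learning such similarities efficiently from unlabeled data, remain open.

\end{document}
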